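# Sharp bounds on the effect of noise in randomized consensus with dependent updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady-state mean square disagreement of a noisy consensus algorithm whose update matrices are stationary but not independent. The matrices are symmetric and stochastic, with positive diagonal and connected expected graph. The noise is white and independent of them. Dependence is measured by an interval $[\alpha,\beta]\subseteq[-1,1]$ attached to a Markov chain that drives the updates. We show that the closed form and the spectral bounds known for the i.i.d. case $\alpha=\beta=0$ extend to two-sided bounds when the expectation is replaced by a resolvent mean. The lower bounds cover every stationary sequence, and the upper bounds require $\beta<1$. A spectral upper bound also holds for non-symmetric doubly stochastic matrices if the chain has maximal correlation below one. For positive semidefinite matrices, no stationary schedule improves on independent sampling by more than a factor 2, and this factor is optimal. Finally, for agents that join and leave by independent two-state chains, we find the order of the error on several families of graphs.

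## I. Introduction

Consensus algorithms often run over links that are available only part of the time, on states that are perturbed by noise. The usual measure of the resulting disagreement is the *noise index*, the steady-state mean square distance from consensus. It is well understood for fixed networks [2]–[4]. For i.i.d. symmetric update matrices $P(t)$ on $N$ agents, Vizuete, Frasca and Panteley [1] gave a closed form involving an $N^2$-dimensional matrix. They also bounded the index through the spectra of $\mathbb E[P]$ and $\mathbb E[P^2]$, using a trace inequality from [5].

Dependent updates were left open in [1]. They arise naturally in Open Multi-Agent Systems, where an agent that is present tends to stay. For finite Markov switching, Cen, Srivastava and Leonard [6] derived exact formulas from the theory of jump linear systems [7]. These have about $N^2$ unknowns per mode, and there are $2^N$ modes when agents join and leave. We know of no earlier analogue of the bounds of [1] for dependent updates. As we show below, both of those bounds can fail without independence.

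In this paper we remove the independence assumption. Our bounds use only the law of one update matrix and two numbers $\alpha\le\beta$ that describe the driving chain, which may be non-reversible and have infinitely many states. For symmetric matrices, Theorem 1 places the index between two closed forms. These are attained for every law of the matrices when $0\le\alpha\le\beta<1$. Theorem 2 gives bounds through matrices of size $N-1$. For $\alpha=\beta=0$, these statements are Theorems 1 and 2 of [1]. Theorem 3 extends the spectral upper bound to doubly stochastic matrices, provided the chain has maximal correlation below one.

Several of our tools have precedents. Comparison with a chain that either stays put or resamples goes back to León and Perron [8], and was used for non-reversible chains in [9]. The monotonicity in Lemma 3 is an operator form of the orderings of Peskun [10] and of Maire, Douc and Olsson [11]. A doubling like that of Theorem 3 appears in [12]. Our matrix mean is, after an affine change of variable, the resolvent average of [13]. The activation model of Section III is a site version of dynamical percolation, on which random walks were studied in [14], [15].

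Section II proves the general bounds. Section III applies them to agents that join and leave, Section IV treats specific graphs, and Section V concludes.

## II. Noise in consensus with dependent updates

For $N\ge2$ and a deterministic $x(0)$, consider
$$x(t+1)=P(t)x(t)+n(t),\qquad J_{\rm noise}:=\frac1N\lim_{t\to\infty}\mathbb E\big\|x(t)-N^{-1}\mathbf 1\mathbf 1^Tx(t)\big\|^2 .$$

**Assumption 1.** We have $P(t)=P(\xi_t)$, where $(\xi_t)$ is a stationary Markov chain with invariant law $\pi$ on a general state space. The matrices are doubly stochastic with almost surely positive diagonal, and the graph of $\mathbb E[P]$ is connected. The noise is independent of the chain, has zero mean, and satisfies $\mathbb E[n(t)n(s)^T]=\sigma^2\delta_{ts}I$.

For $x\in\mathbb R^N$, double stochasticity gives
$$\|x\|^2-\|Px\|^2=\tfrac12\sum_{i,j,l}P_{ij}P_{il}(x_j-x_l)^2\ge\sum_{i,j}P_{ii}P_{ij}(x_i-x_j)^2 .$$
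Hence $\mathbb E[P^TP]\prec I$ on $\mathbf 1^\perp$. From now on, **all update matrices and Laplacians are restricted to $\mathbf 1^\perp$** and regarded as matrices of size $m=N-1$. For symmetric $P$, it follows that the expectations of $P^2$, $\pm P$ and $P\otimes P$ are all $\prec I$. Here we used $\pm2P\preceq I+P^2$ and $2P\otimes P\preceq P^2\otimes I+I\otimes P^2$.

Let $Q(s)=P(s-1)\cdots P(0)$, $Q(0)=I$, and $a_s=\mathbb E\|Q(s)\|_F^2$. Let $\delta(t)$ be the projection of $x(t)$ on $\mathbf 1^\perp$. Stationarity and the assumptions on the noise give
$$\mathbb E\|\delta(t)\|^2=\mathbb E\|Q(t)\delta(0)\|^2+\sigma^2\sum_{s<t}a_s .$$
The first term is at most $a_t\|\delta(0)\|^2$, so the limit exists and
$$J_{\rm noise}=\frac{\sigma^2}{N}\sum_{s\ge0}a_s\in(0,\infty].\tag{1}$$

Let $Tf(\xi)=\mathbb E[f(\xi_1)\mid\xi_0=\xi]$ act on $L^2(\pi)$. For $-1\le\alpha\le\beta\le1$ with $\alpha<1$, we say that the chain has **sector $[\alpha,\beta]$** if
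$$\langle Tf-\alpha f,\;Tf-\beta f\rangle\le0\quad\text{for all real }f\in L^2(\pi)\text{ with zero mean}.\tag{2}$$
Equivalently, $T-\frac{\alpha+\beta}2I$ has norm at most $\frac{\beta-\alpha}2$ on such functions. The condition persists when the interval is enlarged. The main cases are the following.

- An i.i.d. sequence has sector $[0,0]$.
- For a reversible chain, any interval containing the spectrum of $T$ on zero-mean functions will do.
- Every chain has sector $[-\rho,\rho]$, where $\rho$ is the maximal correlation of $\xi_0$ and $\xi_1$.
- Every stationary sequence of matrices is driven by a chain with sector $[-1,1]$: take $\xi_t=(P(t),P(t+1),\dots)$.

Let $\Pi$ be the orthogonal projection on constant functions, and set $T_r=\Pi+r(I-\Pi)$. For $0\le r<1$, this is the operator of the *sticky chain*, which keeps its state with probability $r$ and otherwise redraws it from $\pi$.

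For a random symmetric matrix $M$ with $\|M\|\le1$, define the **resolvent mean** $\mathbb E_r[M]$ by
$$(I-r\,\mathbb E_r[M])^{-1}=\mathbb E\big[(I-rM)^{-1}\big],\qquad0<|r|<1.\tag{3}$$
Set $\mathbb E_0[M]=\mathbb E[M]$ and $\mathbb E_{-1}[M]=\lim_{r\downarrow-1}\mathbb E_r[M]$.

**Lemma 1 (Resolvent mean).** *Suppose $\mathbb E[M]\prec I$. On $[-1,1)$, the mean $\mathbb E_r[M]$ is well defined, continuous in $r$, and $\prec I$. For $|r|<1$,*
$$(1-r)(I-\mathbb E_r[M])^{-1}=B_r^{-1}-rI,\qquad B_r:=\mathbb E\big[(I-M)(I-rM)^{-1}\big].\tag{4}$$
*If $M\succeq0$, the left side of (4) is nonincreasing on $[-1,1)$.*

*Proof.* Continuity on $(-1,1)$ follows from (3), by expansion at $r=0$. For $r<0$ and $u=-1/r$,
$$uI+\mathbb E_r[M]=\big(\mathbb E[(uI+M)^{-1}]\big)^{-1}.$$
The right side is positive and increasing in $u$, so it converges as $u\downarrow1$. It is at most $uI+\mathbb E[M]$ by operator convexity of the inverse. Thus $\mathbb E_{-1}[M]\preceq\mathbb E[M]\prec I$.

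For $r\ne0$, the function $(1-x)/(1-rx)$ is affine in $1/(1-rx)$. Therefore $B_r=(I-\mathbb E_r[M])(I-r\mathbb E_r[M])^{-1}$, which is also true for $r=0$. Since $B_r\succeq\frac12(I-\mathbb E[M])\succ0$, we obtain $\mathbb E_r[M]\prec I$ and (4). If $M\succeq0$, then $B_r$ is nondecreasing in $r$, which proves the last claim. ∎

Since $\mathbb E_r[zM]=z\,\mathbb E_{rz}[M]$, the lemma also gives
$$(I-\mathbb E_r[zM])^{-1}\to(I-\mathbb E_r[M])^{-1}\quad\text{as }z\uparrow1.\tag{5}$$

Now let $T$ act coordinatewise on $\mathcal H=L^2(\pi;\mathbb R^d)$, and fix a constant function $e\in\mathcal H$. For a self-adjoint operator $M$ on $\mathcal H$ with $\|M\|<1$, put
$$F(T,M)=\langle e,(I-MT)^{-1}e\rangle .$$

**Lemma 2 (Comparison).** *If the chain has sector $[\alpha,\beta]$, then*
$$F(T_\alpha,M)\le F(T,M)\le F(T_\beta,M).\tag{6}$$
*If $M$ is multiplication by a random symmetric matrix and $-1\le r<1$, then*
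$$F(T_r,M)=e^T(I-\mathbb E_r[M])^{-1}e.\tag{7}$$

*Proof.* Fix $r\in\{\alpha,\beta\}$, and define
$$v=(I-MT)^{-1}e,\qquad v_r=(I-MT_r)^{-1}e,\qquad D=(I-MT_r)^{-1}M .$$
The operator $D=\sum_{j\ge0}(MT_r)^jM$ is self-adjoint. Let $f=v-\Pi v$ and $w=(T-T_r)v=Tf-rf$, which has zero mean. Then $v=v_r+Dw$ and $De=DT_re=v_r-e$. Hence
$$F(T,M)-F(T_r,M)=\langle De,w\rangle=\langle v_r,w\rangle=\langle f,w\rangle-\langle Dw,w\rangle.\tag{8}$$
We may assume $w\neq0$, which by (2) forces $\alpha<\beta$.

The function $y=Dw$ satisfies $y=M(T_ry+w)$, so $\|y\|\le\|T_ry+w\|$. Decompose it orthogonally as $y=\Pi y+\theta w+y'$. Then
$$\theta^2\|w\|^2+\|y'\|^2\le(1+r\theta)^2\|w\|^2+r^2\|y'\|^2 .$$
Since $r^2\le1$, we get $\big((1-r)\theta-1\big)\big((1+r)\theta+1\big)\le0$. This implies
$$(1-r)\theta\le1,\qquad(1+r)\theta\ge-1,$$
because a failure of either inequality would give both factors the same strict sign. Note that $\langle Dw,w\rangle=\theta\|w\|^2$.

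For $r=\beta$, condition (2) reads $\langle w+(\beta-\alpha)f,w\rangle\le0$. Thus
$$\langle f,w\rangle\le-\frac{\|w\|^2}{\beta-\alpha}\le-\frac{\|w\|^2}{1+\beta}\le\theta\|w\|^2 .$$
For $r=\alpha$, it reads $\langle w,w-(\beta-\alpha)f\rangle\le0$. Thus
$$\langle f,w\rangle\ge\frac{\|w\|^2}{\beta-\alpha}\ge\frac{\|w\|^2}{1-\alpha}\ge\theta\|w\|^2 .$$
Together with (8), these inequalities prove (6).

For (7), let $u=T_rv_r$, so that $v_r=e+Mu$ and $\mathbb Eu=\mathbb Ev_r$. The function $(I-rM)u=re+(1-r)\mathbb Ev_r$ is a constant $h$. By (3), $h=(I-r\mathbb E_r[M])\mathbb Eu$. On the other hand, averaging gives $h=\mathbb Eu-r\mathbb E[Mu]$. Hence $\mathbb E[Mu]=\mathbb E_r[M]\mathbb Eu$. This also holds for $r=0$, since $u$ is then constant. Therefore $\mathbb Ev_r=e+\mathbb E_r[M]\mathbb Ev_r$, which gives (7). ∎

**Theorem 1 (Range of the noise index).** *Under Assumption 1, let the matrices be symmetric and let the chain have sector $[\alpha,\beta]$. Define*
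$$J_r=\frac{\sigma^2}N\,{\rm vec}^T(I)\,\big(I-\mathbb E_r[P\otimes P]\big)^{-1}{\rm vec}(I),\qquad-1\le r<1.$$
*Then $J_{\rm noise}\ge J_\alpha$. If $\beta<1$, then also $J_{\rm noise}\le J_\beta$. For every law of $P$ and every $r\in[0,1)$, the sticky chain has $J_{\rm noise}=J_r$.*

*Proof.* Take $\mathcal H=L^2(\pi;\mathbb R^{m\times m})$ with the Frobenius inner product, $e=I$, and $\Phi X=P^TXP$. By the Markov property and induction,
$$(\Phi T)^se=\mathbb E[Q(s)^TQ(s)\mid\xi_0].$$
Consequently, for $0<z<1$,
$$\langle e,(\Phi T)^se\rangle=a_s,\qquad F(T,z\Phi)=\sum_{s\ge0}z^sa_s.\tag{9}$$
For symmetric $P$, the operator $\Phi$ is multiplication by $P\otimes P$ and is self-adjoint. Apply Lemma 2 to $z\Phi$, and let $z\uparrow1$ using (1) and (5). The sticky chain has sector $[r,r]$, which gives the last claim. ∎

The number $J_0$ is the index under independent sampling from the same law, that is, the closed form of [1].

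**Corollary 1 (Effect of dependence).** *In the setting of Theorem 1, let $P\succeq0$ almost surely and $\alpha\le0\le\beta$. Then*
$$\frac{J_0}{1-\alpha}\le J_{\rm noise}\le\frac{J_0}{1-\beta},$$
*where the upper bound requires $\beta<1$. In particular, every stationary sequence with this one-time law has $J_{\rm noise}\ge J_0/2$.*

*Proof.* Since $P\otimes P\succeq0$, Lemma 1 shows that $(1-r)J_r$ is nonincreasing. ∎

Positive semidefiniteness holds for pairwise gossip, and whenever all diagonal entries of the original $N\times N$ matrices are at least $1/2$.

**Remark 1 (Periodic schedules).** If $M\succeq0$, then $D=M^{1/2}(I-M^{1/2}T_rM^{1/2})^{-1}M^{1/2}\succeq0$ in (8). For $P\succeq0$, the bound $J_{\rm noise}\le J_\beta$ therefore needs only $\langle f,Tf\rangle\le\beta\|f\|^2$ for zero-mean $f$. Every irreducible finite chain, periodic or not, satisfies this with some $\beta<1$.

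### A. Upper and lower bounds

We now pass to matrices of size $m$. Let $c(x)=(1-x)/(1+x)$. On matrix-valued functions, a random symmetric matrix $S$ acts by $X\mapsto SX$, and $S\otimes S$ acts by $X\mapsto SXS$.

**Lemma 3 (Variational formula).** *Let $T$ be any self-adjoint contraction on $\mathcal H$ with $Te=e$.*

*(i) If $I+T$ is invertible, then*
$$2F(T,M)-\|e\|^2=\max_{g\in\mathcal H}\big\{2\langle e,g\rangle-\langle g,c(T)g\rangle-\langle g,c(M)g\rangle\big\}.\tag{10}$$

*(ii) Among such operators, $F(T,M)$ is nondecreasing in $T$ and in $M$, whether or not $I+T$ is invertible.*

*(iii) If $e=I$, $S$ is a random symmetric matrix with $\|S\|\le z<1$, and $-1\le r<1$, then $F(T_r,S\otimes S)\le F(T_r,S^2)$.*

*Proof.* (i) Put $A=c(T)\succeq0$ and $C=c(M)\succ0$. Expanding the product shows that
$$I-MT=2(I+C)^{-1}(A+C)(I+A)^{-1}.$$
Since $Ae=0$,
$$2F(T,M)=\langle e,(A+C)^{-1}(e+Ce)\rangle=\langle e,(A+C)^{-1}e\rangle+\|e\|^2 .$$
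This is (10), with maximizer $g=(A+C)^{-1}e$.

(ii) The map $X\mapsto c(X)=2(I+X)^{-1}-I$ reverses the operator order, so (10) gives the claim. If $I+T$ is not invertible, replace $T$ by $(1-\delta)T+\delta I$ and let $\delta\downarrow0$.

(iii) By continuity we may take $r>-1$. Transposition fixes $e$ and commutes with $T_r$ and $S\otimes S$. The maximizer $g$ for this pair therefore takes symmetric values. For $|a|,|b|<1$,
$$c(ab)-\frac{c(a^2)+c(b^2)}2=\frac{(a-b)^2(1-ab)}{(1+ab)(1+a^2)(1+b^2)}\ge0 .$$
In an orthonormal eigenbasis of $S(\xi)$, with eigenvalues $s_i$, this gives $\sum_{i,j}c(s_is_j)g_{ij}^2\ge\sum_{i,j}c(s_i^2)g_{ij}^2$. Thus $\langle g,c(S\otimes S)g\rangle\ge\langle g,c(S^2)g\rangle$. Using the same $g$ in (10) for the pair $(T_r,S^2)$ proves the claim. ∎

Write
$$K_r(M)={\rm tr}\,(I-\mathbb E_r[M])^{-1}=\sum_{i=1}^m\frac1{1-\lambda_i(\mathbb E_r[M])}.$$

**Theorem 2 (Upper and lower bounds).** *Under Assumption 1, let the matrices be symmetric and let the chain have sector $[\alpha,\beta]$. Then*
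$$J_{\rm noise}\ge J_{\rm LB}:=\frac{\sigma^2}{2N}\big(K_\alpha(P)+K_\alpha(-P)\big).$$
*If $\beta<1$, then*
$$J_{\rm noise}\le J_{\rm UB}:=\frac{\sigma^2}N\,K_\beta(P^2).$$
*If moreover $P\succeq0$ almost surely, then $J_{\rm UB}\le2\frac{1-\alpha}{1-\beta}J_{\rm LB}$.*

*Proof.* With $e=I$, formulas (7) and (5) give $F(T_r,zM)\to K_r(M)$ as $z\uparrow1$, for $M\in\{P,-P,P^2\}$.

As in (9), $\langle e,(PT)^se\rangle=\mathbb E\,{\rm tr}[P(0)\cdots P(s-1)]$. Split a product of length $2s$ into two halves. By Cauchy–Schwarz and stationarity, its expected trace is at most $a_s$. Therefore
$$\frac{F(T,zP)+F(T,-zP)}2=\sum_{s\ge0}z^{2s}\,\mathbb E\,{\rm tr}[P(0)\cdots P(2s-1)]\le\sum_{s\ge0}a_s.\tag{11}$$
Apply (6) to both terms on the left and let $z\uparrow1$. This proves the lower bound.

Lemma 3(iii) with $S=zP$ and $z\uparrow1$ gives $J_\beta\le J_{\rm UB}$, so the upper bound follows from Theorem 1.

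If $P\succeq0$, then $P^2\preceq P$. Lemma 3(ii) and Lemma 1 yield
$$K_\beta(P^2)\le K_\beta(P)\le\frac{1-\alpha}{1-\beta}K_\alpha(P).$$
Since $K_\alpha(-P)>0$, the last claim follows. ∎

**Remark 2 (Independent updates).** For $\alpha=\beta=0$, the identity $\frac12\big(\frac1{1-\lambda}+\frac1{1+\lambda}\big)=\frac1{1-\lambda^2}$ turns Theorem 2 into Theorem 2 of [1].

**Proposition 1 (Tightness).**

*(i) In the setting of Theorem 2 with $\beta<1$, suppose that the law of $P$ is invariant under all relabelings of the agents. Then $J_\beta=J_{\rm UB}$. If $\beta\ge0$, the sticky chain thus attains $J_{\rm UB}$.*

*(ii) On a ring with $N=2h\ge4$ nodes, let $P_1$ and $P_2$ average the pairs of its two perfect matchings. Switch between them with probability $(1-r)/2$ at each step, where $-1\le r<1$. This chain has sector $[r,r]$, and*
$$J_{\rm noise}=\frac{\sigma^2}N\Big(N-1+\frac{N^2-4}{6(1-r)}\Big).\tag{12}$$
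*For fixed $r$, we have $J_{\rm noise}/J_{\rm LB}\to1$ and $J_{\rm noise}/J_0\to1/(1-r)$ as $N\to\infty$.*

*Proof.* (i) The matrix $\mathbb E[(I-\beta P^2)^{-1}]$ commutes with all permutations, so it is a multiple of $I$ on $\mathbf 1^\perp$. Its vectorization is $\mathbb E[(I-\beta P\otimes P)^{-1}]{\rm vec}(I)$. Thus ${\rm vec}(I)$ is an eigenvector of $\mathbb E_\beta[P\otimes P]$, and its eigenvalue is the scalar $\mathbb E_\beta[P^2]$. The values $\beta=0,-1$ follow by continuity.

(ii) The zero-mean functions form a line, on which $T$ acts as $r$. Both matrices are orthogonal projections. On the range of $P_1$, the matrix $P_1P_2P_1$ is the lazy random walk on a cycle of $h$ pairs. Its eigenvalues on $\mathbf 1^\perp$ are $\cos^2(\pi l/h)$ for $1\le l<h$, and the same holds with the indices exchanged.

A nonempty product with $j$ switches therefore has squared Frobenius norm $\sum_l\cos^{2j}(\pi l/h)$. Averaging over the switches gives
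$$a_s=\sum_{l=1}^{h-1}\Big(1-\frac{1-r}2\sin^2\frac{\pi l}h\Big)^{s-1},\qquad s\ge1 .$$
Now $a_0=N-1$ and $\sum_l\sin^{-2}(\pi l/h)=(h^2-1)/3$ give (12).

For projections, $B_r=I-\mathbb E[P]$ in (4). Here this is a quarter of the ring Laplacian, and its inverse has trace $(N^2-1)/3$. Hence
$$K_r(P)=\frac{(N^2-1)/3-rm}{1-r},$$
also at $r=-1$ by continuity. Both limits follow from (12) and $\frac{\sigma^2}{2N}K_r(P)\le J_{\rm LB}\le J_{\rm noise}$. ∎

Thus the constants in Corollary 1 are optimal. The ring also shows that the i.i.d. lower bound fails for large $N$ at $r=-1$, and that the i.i.d. upper bound fails as $r\uparrow1$.

### B. Non-symmetric updates

**Theorem 3 (Doubly stochastic matrices).** *Under Assumption 1, without symmetry, let the chain have sector $[-\rho,\rho]$ with $0\le\rho<1$. Let $W$ equal $P^TP$ or $PP^T$ according to an independent fair coin. Then*
$$J_{\rm noise}\le\frac{\sigma^2}N\,K_\rho(W).$$

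*Proof.* Adding the coin to the probability space turns functions into pairs $(X,Y)$, and constants into pairs $(C,C)$. With $\Phi X=P^TXP$, define the self-adjoint contractions
$$\tilde\Phi(X,Y)=(\Phi Y,\Phi^*X),\qquad\tilde T(X,Y)=(T^*Y,TX).$$
Their product is $\tilde\Phi\tilde T(X,Y)=(\Phi TX,\Phi^*T^*Y)$. Since $Te=T^*e=e$,
$$\langle e,(\Phi^*T^*)^se\rangle=\langle e,(T\Phi)^se\rangle=\langle e,(\Phi T)^se\rangle=a_s .$$
The last equality is from (9) and does not use symmetry. Hence $F(\tilde T,z^2\tilde\Phi)=\sum_sz^{2s}a_s$.

The operator $\tilde T$ fixes the constants $(C,C)$ and negates the pairs $(C,-C)$. On pairs of zero-mean functions it has norm at most $\rho$. So $\tilde T\preceq T_\rho$ on the enlarged space.

Moreover, $\tilde\Phi^2=W\otimes W$. Thus $\tilde\Phi\preceq|\tilde\Phi|=S\otimes S$ with $S=W^{1/2}$. By Lemma 3(ii) and (iii),
$$\sum_sz^{2s}a_s\le F(T_\rho,zS\otimes zS)\le F(T_\rho,z^2W).$$
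Since $\mathbb E[W]\prec I$, we may let $z\uparrow1$ by (7) and (5). ∎

## III. Randomly Induced Discretized Laplacians with memory

Let $\bar G$ be a connected graph with Laplacian $\bar L$, maximum degree $d_{\max}$, and average effective resistance $R_{\rm ave}=N^{-1}{\rm tr}\,\bar L^{-1}$. A vector $\gamma(t)\in\{0,1\}^N$, which is a function of $\xi_t$, marks the active agents. At each fixed time, its entries are independent Bernoulli variables with parameter $p\in(0,1)$.

Let $L(t)$ be the Laplacian of the graph formed by the edges whose two endpoints are active, and set
$$P(t)=I-\epsilon L(t),\qquad 0<k:=\epsilon d_{\max}<1.$$
This is the model of [1], except that activations at different times may be dependent. Distinguishing equal, adjacent and disjoint pairs of edges gives, as in [1],
$$\mathbb E[L]=p^2\bar L,\qquad\mathbb E[L^2]=p^3\bar L^2+2p^2(1-p)\bar L.\tag{13}$$

**Proposition 2 (Resistance bounds).** *Every stationary activation process of this kind satisfies*
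$$\frac{J_{\rm noise}}{\sigma^2}\ge(1-k)\frac{R_{\rm ave}}{2\epsilon p^2}.$$
*If the chain has sector $[0,\beta]$, the factor $1-k$ can be dropped. If it has sector $[\alpha,\beta]$ with $0\le\beta<1$, and $\tau=\beta/(1-\beta)$, then*
$$\frac{J_{\rm noise}}{\sigma^2}\le\frac{R_{\rm ave}}{2\epsilon p^2(1-k)}+\frac{\tau(1-p)}p+\frac{2\tau(1-p)}{p^2}R_{\rm ave}.\tag{14}$$

*Proof.* With $Y=I-M$ and $\tau_r=r/(1-r)$, formula (4) becomes
$$(I-\mathbb E_r[M])^{-1}=B^{-1}-\tau_rI,\qquad B=\mathbb E\big[Y(I+\tau_rY)^{-1}\big].$$

For the lower bounds, take $M=P$ and $-1<r\le0$. Then $Y=\epsilon L\preceq2kI$ and $-\frac12<\tau_r\le0$, so $B\preceq\epsilon p^2\bar L/(1-k)$. For $r=0$ we have $B=\epsilon p^2\bar L$. Theorem 2 gives the two claims, with $r\downarrow-1$ for the first.

For the upper bound, take $M=P^2$ and $r=\beta$. Then $Y=\epsilon L(2I-\epsilon L)\succeq\eta L$, where $\eta=2\epsilon(1-k)$. As $Y$ is a function of $L$,
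$$B\succeq\mathbb E\big[L(\eta^{-1}I+\tau L)^{-1}\big].$$
Let $Z$ be any bounded random symmetric matrix whose range lies in that of $L$, with $\mathbb E[Z]$ invertible. Write $L^+$ for the pseudoinverse. On the range of $L$, the matrices $L(\eta^{-1}I+\tau L)^{-1}$ and $\eta^{-1}L^++\tau I$ are positive and mutually inverse. Thus, for deterministic $x$ and $y$,
$$2x^T\mathbb E[Z]y\le x^TBx+y^T\mathbb E\big[Z(\eta^{-1}L^++\tau I)Z\big]y .$$
Choosing $x=B^{-1}\mathbb E[Z]y$ yields
$$B^{-1}\preceq\mathbb E[Z]^{-1}\,\mathbb E\big[Z(\eta^{-1}L^++\tau I)Z\big]\,\mathbb E[Z]^{-1}.\tag{15}$$
For $Z=L$, by (13), the right side equals
$$\frac{\bar L^{-1}}{\eta p^2}+\frac\tau pI+\frac{2\tau(1-p)}{p^2}\bar L^{-1}.$$
Subtract $\tau I$, take the trace, and apply Theorem 2. ∎

**Remark 3 (Independent activations).** At $\tau=0$, (14) improves Proposition 2 of [1] by a factor $p$. For i.i.d. activations one even has
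$$0\le\frac{J_{\rm noise}}{\sigma^2}-\frac{R_{\rm ave}}{2\epsilon p^2}\le\frac1{4p^2(1-k)}.$$
To see the upper bound, let $X=\bar L^{-1}/(2\epsilon p^2)+I/(4p^2(1-k))$. From $0\preceq L\preceq\bar L$ we get $L\bar L^{-1}L\preceq L$. Together with $I-P^2\succeq\eta L$, this gives $X\succeq I+\mathbb E[PXP]$. Iterating yields $\sum_sa_s\le{\rm tr}\,X$.

We now specialize to *Markov sessions*. At each step, each agent independently keeps its status with probability $\rho\in[0,1)$, and otherwise redraws it as a Bernoulli$(p)$ variable. The operator $T$ is self-adjoint. Its eigenfunctions $\prod_{i\in U}(\gamma_i-p)$ have eigenvalues $\rho^{|U|}$. The sector is therefore $[0,\rho]$, and $\tau=\rho/(1-\rho)$ measures the memory.

Let $\mathcal C_i$ be the connected cluster of active nodes containing an active node $i$, and put
$$\chi=\max_{\{i,j\}\text{ edge of }\bar G}\mathbb E\big[|\mathcal C_i|^3\mid\gamma_i=\gamma_j=1\big].$$
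The next result shows that each term of (14) is needed.

**Proposition 3 (Lower bounds for Markov sessions).** *For Markov sessions,*
$$\frac{J_{\rm noise}}{\sigma^2}\ge\max\Big\{\frac{R_{\rm ave}}{2\epsilon p^2},\ \frac{\tau(1-p)}{2p},\ \frac{\tau(1-p)}{2\chi p^2}R_{\rm ave}\Big\}.$$

*Proof.* The first term is given by Proposition 2.

For the second, let $\nu_s$ count the agents that are inactive at all times $0,\dots,s-1$. The matrix $Q(s)$ fixes a subspace of $\mathbf 1^\perp$ of dimension $\min(\nu_s,N-1)\ge\nu_s/2$. Hence
$$a_s\ge\tfrac N2(1-p)\big(1-p(1-\rho)\big)^{s-1},\qquad s\ge1,$$
and summing over $s$ gives the claim.

For the third, let $H$ be the orthogonal projection on $\ker L$. It averages over each cluster and leaves inactive nodes unchanged, so $\mathbb E[H]\succeq(1-p)I$. We use $g=uH\bar L^{-1}$, with $u>0$, in (10) for $M=zP$. We have
$$\langle e,g\rangle\ge u(1-p)\,{\rm tr}\,\bar L^{-1},\qquad\langle g,c(zP)g\rangle=c(z)\|g\|^2\to0\quad\text{as }z\uparrow1 .$$
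Subadditivity of $\tanh$ on $[0,\infty)$ gives $c(\rho^j)\le j\,c(\rho)$. Expanding in the eigenfunctions of $T$, we obtain
$$\langle g,c(T)g\rangle\le c(\rho)\,p(1-p)\sum_i\mathbb E\|g^{i,0}-g^{i,1}\|_F^2,$$
where the superscripts set $\gamma_i$ to $0$ or $1$.

The difference $H^{i,0}-H^{i,1}$ is an orthogonal projection. Its range consists of zero-sum vectors supported on the cluster $\mathcal C_i$ obtained with $\gamma_i=1$. Joining each node of this cluster to $i$ by a path gives
$$\|(H^{i,0}-H^{i,1})x\|^2\le\sum_{j\in\mathcal C_i}(x_j-x_i)^2\le|\mathcal C_i|^2\sum_{\text{edges }\{j,l\}\subseteq\mathcal C_i}(x_j-x_l)^2 .$$
Multiply by $p=\mathbb P(\gamma_i=1)$, take expectations, and sum over $i$. Each active edge is counted once for every node of its cluster, so the result is at most $p^2\chi\,x^T\bar Lx$. Applying this to the columns of $\bar L^{-1}$ gives
$$\langle g,c(T)g\rangle\le u^2c(\rho)(1-p)p^2\chi\,{\rm tr}\,\bar L^{-1}.$$

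By (10), $F(T,-zP)\ge0$. So (11) gives $4\sum_sa_s\ge2F(T,zP)$. Let $z\uparrow1$ and then optimize over $u$:
$$4\sum_sa_s\ge\frac{(1-p)\,{\rm tr}\,\bar L^{-1}}{c(\rho)\,p^2\chi}.$$
Since $1/c(\rho)=1+2\tau$, the third term follows. ∎

## IV. Examples: sparse and dense graphs

We consider Markov sessions with $p$, $k$ and $\sigma$ fixed, and $\epsilon=k/d_{\max}$. All orders below are uniform in both $N$ and $\tau\ge0$. The orders of $R_{\rm ave}$ are standard [4].

*a) Stars, complete graphs and 3-D grids.* Whenever $R_{\rm ave}$ is bounded, Propositions 2 and 3 give
$$J_{\rm noise}=\Theta(d_{\max}R_{\rm ave}+\tau).$$
This is $\Theta(N+\tau)$ for stars, and $\Theta(1+\tau)$ for complete graphs and cubic grids. On the complete graph with $\rho=0$, Proposition 1(i) proves the equality $J_{\rm noise}=J_{\rm UB}$ that was observed numerically in [1].

*b) Paths.* Here $R_{\rm ave}=\Theta(N)$. Cluster sizes have geometric tails, so $\chi$ is bounded. Therefore $J_{\rm noise}=\Theta((1+\tau)N)$: memory multiplies the index instead of adding to it.

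*c) Square grids.* Both behaviors occur here. Let $p_c$ be the site percolation threshold of $\mathbb Z^2$.

**Proposition 4 (Percolation transition).** *For Markov sessions on the $\ell\times\ell$ grid, with $N=\ell^2\ge4$,*
$$J_{\rm noise}=\begin{cases}\Theta\big((1+\tau)\log N\big),&p<p_c,\\ \Theta(\log N+\tau),&p>p_c.\end{cases}$$

*Proof.* We have $R_{\rm ave}=\Theta(\log N)$. For $p<p_c$, the cluster size in $\mathbb Z^2$ has an exponential tail ([16, Thm. 5.1] and [17]). Thus $\chi$ is bounded, and Propositions 2 and 3 match.

For $p>p_c$, Proposition 3 gives the lower bound. For the upper bound we use Kesten's theorem [16, Thm. 11.1]. It provides $c_1,c_2,c_3>0$ such that a rectangle of length $a$ and width $b$ contains at least $c_1b$ disjoint active lengthwise crossings, with probability at least $1-c_2ae^{-c_3b}$. We may take $c_1\le1$. For small $b$ we instead require all nodes to be active. So for $a\le2b$ the probability is at least some $q_b>0$, with $\prod_bq_b>0$. We also use the Harris inequality and basic facts on electrical networks [18].

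For a node $i$, choose nested squares $\{i\}=\Lambda_0\subset\dots\subset\Lambda_h$ of sides $b_l=\min(2^l,\ell)$, ending with the whole grid. Let $\Lambda_l'$ have the rows of $\Lambda_l$ and the columns of $\Lambda_{l+1}$. Require $c_1b_l$ disjoint active vertical crossings of each $\Lambda_l$, and as many horizontal crossings of each $\Lambda'_l$. By planarity, each crossing in one family of the sequence $\Lambda_0,\Lambda'_0,\Lambda_1,\dots$ meets each crossing in the next.

Impose the same requirements around a fixed node $o$, sharing the last family. By the Harris inequality, they all hold with probability at least $\kappa=\prod_bq_b^4>0$.

On this event, choose one crossing uniformly from each family. Their union contains a simple active path from $i$ to $o$, and averaging this path gives a unit flow. Consider either of the two sequences of squares. An edge that first appears in $\Lambda_l$ is used by its crossings with probability at most $\sum_{j\ge l-1}2/(c_1b_j)=O(2^{-l})$, and there are $O(4^l)$ such edges. The flow therefore has energy $O(h)$. By Thomson's principle, the effective resistance in the active graph satisfies $R_{\rm eff}(i,o)\le C\log N$, where $C$ depends only on $p$.

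Let $\mathcal S$ be the set of active nodes $i$ with $R_{\rm eff}(i,o)\le C\log N$. Each event $\{i\in\mathcal S\}$ is increasing and has probability at least $\kappa$. Hence $\mathbb P(i,j\in\mathcal S)\ge\kappa^2$.

Let $Z$ be the orthogonal projection on zero-sum vectors supported on $\mathcal S$, with $Z=0$ if $\mathcal S$ is empty. Its range lies in that of $L$, because $\mathcal S$ is contained in one cluster. For nonempty $\mathcal S$,
$$x^TZx=\frac1{|\mathcal S|}\sum_{\{i,j\}\subseteq\mathcal S}(x_i-x_j)^2,\qquad{\rm tr}(ZL^+Z)=\frac1{|\mathcal S|}\sum_{\{i,j\}\subseteq\mathcal S}R_{\rm eff}(i,j).$$
The first identity gives $\mathbb E[Z]\succeq\kappa^2I$. The second, with the triangle inequality for resistances, gives ${\rm tr}(ZL^+Z)\le CN\log N$. By (15) and Theorem 2,
$$J_{\rm noise}\le\sigma^2\kappa^{-4}\big(C\eta^{-1}\log N+\tau\big).\qquad∎$$

## V. Conclusions

Replacing the expectation by a resolvent mean extends the known formula and bounds for the noise index from i.i.d. to stationary symmetric updates. The lower bounds need no mixing assumption, while the upper bounds need $\beta<1$. For agents with Markov sessions, memory adds to the index on stars, complete graphs, cubic grids and supercritical square grids. It multiplies the index on paths and subcritical square grids.

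We have not determined the order on the square grid at $p=p_c$. For non-symmetric matrices we proved only an upper bound, and matrices that are not doubly stochastic remain open.
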